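# Staged Data Acquisition for Reinforcement Learning: A Sharp Trade-Off Between Updates and Error Decay

Claude

*Autonomous unpublished manuscript*

**Abstract.** Experiments that collect data for reinforcement learning often run in a few stages, because revising the sampling plan is slow. Hu, Hu and Zhou (2026) evaluate such experiments by the exponential decay rate of the probability of selecting a wrong policy. They propose a lazy algorithm that revises its plan about $\sqrt T$ times in $T$ samples. We determine how lazy an algorithm can be. Consider discounted Markov decision processes with $S$ states, $A$ actions, horizon $H$ and action gaps at least $\Delta$, sampled through a generative model. When $S$ and $A$ are polynomially related and $\Delta$ is below a constant, the best worst-case decay rate with $k$ stages has order
$$\frac{\Delta^2}{SH^3+SA\,H^{2+1/(2^k-1)}},$$
with constants that do not depend on $k$. The lower bound on the error probability holds at every budget. It uses a layered instance in which each stage uncovers only one layer. A matching algorithm solves polynomially many planning problems and does not need to know $\Delta$. For $A\ge H$, it follows that $\log_2\log_2H\pm O(1)$ stages are necessary and sufficient for the robustly optimal decay rate.

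## 1. Introduction

Reinforcement learning is increasingly used where every observation must be paid for. In many such applications a second resource is as scarce as the observations: the number of times the experimenter can stop, read the data and change the plan.

**Example 1 (A Promotion Trial in Waves).** A retailer wants a policy that assigns promotions to customer states. In one wave it chooses how many customers in each state receive each promotion, then records their purchases and their next states. A wave can involve many customers, but it takes a month. The retailer must decide whether a third or fourth wave is worth the delay.

Hu et al. (2026) study data acquisition for a discounted Markov decision process (MDP) under a fixed budget $T$. Their criterion is the exponential decay rate of the probability of false selection (PFS). Their benchmark for *robust optimality* is the worst-case rate of the best instance-specific sampling ratio, under a generative model and over MDPs with gaps at least $\Delta$. Their algorithm, LazyGradient, makes $\Theta(\sqrt T)$ updates and comes with a guarantee of order $\Delta^2/(SAH^4)$, where $H=1/(1-\gamma)$. They leave the design of a robustly optimal algorithm open.

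We ask how far the rate and the number of updates can be improved together. One might expect a worst-case guarantee to need no updates at all, since equal allocation has the best worst-case order both in ranking and selection and for finding an $\varepsilon$-optimal policy. For exact policy identification this expectation fails, and no fixed number of stages is enough. Every additional stage lowers the power of $H$ that multiplies $SA$:

| Stages | 1 | 2 | 3 | 4 | $\lceil\log_2(1+\log_2H)\rceil$ or more |
|---|---|---|---|---|---|
| Factor multiplying $SA$ | $H^3$ | $H^{7/3}$ | $H^{15/7}$ | $H^{31/15}$ | $H^2$ |

The mechanism is as follows. Suppose that a typical state-action pair receives $\Lambda H^2/\Delta^2$ samples. If the optimal policy lingers at such a pair for $h$ steps, its value remains uncertain by about $\Delta\sqrt{h/\Lambda}$. This uncertainty can conceal the optimal action at another state, where the policy lingers for $\sqrt{h/\Lambda}$ steps. Extra samples cannot be directed to that action until the first uncertainty has been removed. One stage therefore replaces $h$ by $\sqrt{h/\Lambda}$, and $k$ stages lead from $h=H$ to $h\le1$ exactly when $\Lambda^{2^k-1}\ge H$.

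### 1.1. Main Contributions

**1.1.1. Lower Bound.** We construct MDPs on which every $k$-stage algorithm pays the factor in the table (Theorem 1). The algorithm may randomize, know $\Delta$, choose its stage sizes adaptively and use any decision rule. The bound holds for every $T$, so it applies at constant confidence as well as in the large deviations regime.

**1.1.2. Algorithm.** We give a $k$-stage algorithm whose decay rate matches the lower bound up to a constant factor (Theorem 2). Each stage after the first samples at most $2S$ pairs. These are found by planning with a small bonus on the pairs not yet selected.

**1.1.3. Number of Updates.** The two bounds determine how many stages robust optimality requires (Corollary 1). In the generative model, this answers the question of Hu et al. (2026) and replaces $\Theta(\sqrt T)$ updates by a number that does not depend on the budget. We make no claim about sampling along a single trajectory, and we have not optimized the constants.

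### 1.2. Literature Review

**1.2.1. Reinforcement Learning.** With a generative model, one uniform batch is minimax optimal, up to logarithms, for finding an $\varepsilon$-optimal policy (Azar et al. 2013, Agarwal et al. 2020).

Two papers on gap-dependent bounds are closest to ours. Zanette et al. (2019) show that suboptimal actions need fewer factors of the horizon than optimal ones. Their algorithm halves its error in each iteration, so it uses logarithmically many stages. Al Marjani and Proutiere (2021) give a fully sequential fixed-confidence algorithm whose asymptotic bound is $O(SH^2(H+A)\Delta^{-2}\log(1/\delta))$.

The two ends of our table thus have known counterparts. The new content is the range between them, and in particular the lower bound for $k\ge2$.

**1.2.2. Ranking and Selection.** The decay-rate criterion goes back to Glynn and Juneja (2004). Komiyama et al. (2022), Degenne (2023) and Goldberger (2026) study the limits of adaptive algorithms against instance-wise benchmarks. Li and Wan (2026) show that a procedure can converge to the rate-optimal ratio and still have decay rate zero. For this reason we measure an algorithm by its actual PFS.

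**1.2.3. Batched Experiment Design.** For regret in bandits, about $\log\log T$ batches are necessary and sufficient (Perchet et al. 2016, Gao et al. 2019). Episodic MDPs need further batches because the learner must find its way to distant states (Huang et al. 2022, Qiao et al. 2022). Johnson et al. (2024) prove an $\Omega(\log\log d)$ bound under $d$-dimensional linear realizability. Our bound involves neither regret, navigation nor function approximation. A similar squaring recursion governs maximum finding with parallel comparisons (Valiant 1975).

Our proofs use three earlier ideas. The total variance bound is in the style of Azar et al. (2013). Planning toward under-sampled pairs goes back to Kearns and Singh (2002). Changing the data-generating law from one batch to the next is a form of round elimination, and a related device appears in Komiyama et al. (2022).

Section 2 sets up the problem. Section 3 presents the lower bound, Section 4 presents the algorithm, and Section 5 concludes. The proofs are in the Electronic Companion.

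## 2. Staged Data Acquisition for Reinforcement Learning

### 2.1. Discounted MDPs with a Generative Model

An MDP $\mathcal M$ has $S$ states, $A\ge2$ actions at every state, and a discount factor $\gamma\in[1/2,1)$. Put $H=1/(1-\gamma)$, and let $\mathcal Z$ be the set of state-action pairs. A sample at $z\in\mathcal Z$ consists of a reward in $[0,1]$ with mean $r_z$ and an independent next state with law $P_z$. Any pair may be sampled. Policies are deterministic and stationary.

Let $V^*$ and $Q^*$ be the optimal value functions. The gap of $z=(s,a)$ is $\Delta_z=V^*(s)-Q^*(z)$. The class $\mathfrak M(\Delta)$ consists of the MDPs in which, at every state, all actions but one have gap at least $\Delta$. Each member has a unique optimal policy $\pi^*_{\mathcal M}$. At a state that minimizes $V^*$, every gap is at most $(1-\gamma)V^*(s)\le1$. We therefore take $0<\Delta\le1$.

For a policy $\pi$ and an initial state $s$, define the occupancy measure and the loss by
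$$\mu_s^\pi(z)=\sum_{t\ge0}\gamma^t\,\mathbb P^\pi\big((s_t,a_t)=z\mid s_0=s\big),\qquad L_s^\pi=\sum_z\mu_s^\pi(z)\Delta_z .$$
The measure $\mu^\pi_s$ has total mass $H$, and $L_s^\pi=V^*(s)-V^\pi(s)$.

### 2.2. Efficiency Measure for Staged Algorithms

**Definition 1 (Staged Algorithm).** In each stage $t=1,\dots,k$, a *$k$-stage algorithm* with budget $T$ chooses counts $(N_t(z))_{z\in\mathcal Z}$ and then receives $N_t(z)$ samples at each pair $z$. The counts may depend on the earlier stages and on internal randomness. They must satisfy $\sum_{t,z}N_t(z)\le T$. After stage $k$, the algorithm outputs a policy $\hat\pi_T$.

An algorithm that revises its sampling ratio $k-1$ times is of this form. The best worst-case decay rate with $k$ stages is
$$\mathcal R_k=\sup\ \inf_{\mathcal M\in\mathfrak M(\Delta)}\ \liminf_{T\to\infty}-\frac1T\log\mathbb P_{\mathcal M}(\hat\pi_T\ne\pi^*_{\mathcal M}),$$
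where the supremum is over sequences of $k$-stage algorithms, one for each budget. Our bounds are stated in terms of
$$\Lambda_k=H^{1/(2^k-1)},\qquad \Gamma_k=\frac{SH^2(H+A\Lambda_k)}{\Delta^2},\qquad \Gamma_\infty=\frac{SH^2(H+A)}{\Delta^2}.$$

### 2.3. The Benchmark for Robust Optimality

Suppose that pairs are sampled in fixed proportions $\omega$ and that the empirical optimal policy is returned. By Lemma 3 of Hu et al. (2026), the PFS decays at the rate
$$\mathcal R(\mathcal M,\omega)=\inf_{(P',r')}\sum_z\omega_z\big(\mathrm{KL}(P'_z\|P_z)+I_z(r'_z)\big).\tag{1}$$
The infimum is over models in which $\pi^*_{\mathcal M}$ is not optimal, and $I_z$ is the Cramér transform of the reward at $z$. Their benchmark is
$$\mathcal R^*=\inf_{\mathcal M\in\mathfrak M(\Delta)}\max_\omega\mathcal R(\mathcal M,\omega).$$
Its order agrees with the fixed-confidence bound of Al Marjani and Proutiere (2021).

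**Proposition 1.** *If $S\ge5$ and $\Delta\le1/480$, then $\mathcal R^*=\Theta(1/\Gamma_\infty)$, with absolute constants.*

Hu et al. (2026) bound $\mathcal R^*$ by a constant times $\Delta^2/H^3$ divided by the number of pairs. Their instance has state-dependent action sets and only $O(S)$ pairs, so it corresponds to the term $SH^3$ in $\Gamma_\infty$.

**Definition 2 (Robust Optimality of the PFS).** A sequence of algorithms is *robustly optimal* if the worst-case decay rate of its PFS over $\mathfrak M(\Delta)$ is $\Omega(\mathcal R^*)$.

**Remark 1.** Hu et al. (2026) require the bound $\Omega(\mathcal R^*)$ only of the rate (1), evaluated at the limiting sampling ratio. Two stages meet that requirement: a growing pilot of $o(T)$ samples, followed by the ratio from the proof of Proposition 1 for the pilot's estimated policy. Theorem 3 shows that, for $A\ge H$, the actual worst-case rate of such a method is only $O(H^{-1/3}\mathcal R^*)$.

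## 3. A Lower Bound for Staged Data Acquisition

### 3.1. Building Blocks

In this section rewards are deterministic and lie in $[-1/2,1/2]$. Adding $1/2$ to all of them gives an admissible MDP with the same gaps. Three absorbing states $\oplus$, $\ominus$ and $\odot$ pay $1/4$, $-1/4$ and $0$ per step. States that a construction does not use are copies of $\odot$.

Let $1\le\tau\le H$ and $0\le\theta\le1/8$, and let $\nu$ be a distribution on states. A *lottery* at state $x$ with holding time $\tau$, target $\nu$ and bias $\theta$ is an action with next-state law
$$\Big(1-\frac1\tau\Big)\delta_x+\frac1\tau\Big[\frac12\nu+\Big(\frac14+\theta\Big)\delta_\oplus+\Big(\frac14-\theta\Big)\delta_\ominus\Big].$$
Its reward is zero unless stated otherwise.

We specify only some of the actions at each state. Every other action copies the first specified action, with any bias removed and with the reward lowered by $1/4$. These actions have gap at least $1/4$, and we ignore them from now on.

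**Lemma 1.** *Consider a lottery at $x$ with zero reward, and write $\nu V^*$ for the mean of $V^*$ under $\nu$.*

(a) *Its $Q^*$-value is $\gamma(1-1/\tau)V^*(x)+\frac{\gamma}{2\tau}(\nu V^*+\theta H)$.*

(b) *If it is optimal at $x$, then $V^*(x)=\kappa\,(\nu V^*+\theta H)$, where $\kappa\ge1/6$ depends only on $\tau$ and $\gamma$.*

(c) *The Kullback–Leibler divergence between its laws with bias $0$ and bias $\theta$ is at most $16\theta^2/\tau$, in either order.*

A long holding time makes a bias hard to detect without making it less valuable. Standard two-point arguments then give a bound that holds for any number of stages.

**Lemma 2.** *Let $S\ge5$ and $\Delta\le1/480$. There are an absolute constant $C$ and a finite family in $\mathfrak M(\Delta)$ such that, for every $T$, every algorithm has PFS at least $\frac14\exp(-CT/\Gamma_\infty)$ on some member of the family.*

### 3.2. The Layered Instance

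Fix an integer $\ell\ge1$ and assume that
$$S\ge5,\qquad S\le A^\ell,\qquad A\le S^\ell,\qquad \Delta\le\frac1{240\,\ell\,2^\ell}.\tag{2}$$
Put $B=A^{1/\ell}$ and $D=2^{\ell+1}$. The construction also assumes that
$$\Lambda_k\ge D,\qquad B\ge2^{k+4}\ell^2.\tag{3}$$
If (3) fails, Lemma 2 will already give the bound we want. Define
$$G_j=2^j\Big\lfloor\frac{B}{2^{k+4}\ell^2}\Big\rfloor\quad(0\le j\le k),\qquad F=\lfloor S/B\rfloor,$$
$$\tau_j=\Lambda_k^{2^{k+1-j}-1}D^{-(k+1-j)}\quad(1\le j\le k+1),\qquad \theta_j=\frac{30\,\ell\,2^\ell\,\tau_{j+1}\Delta}{H}\quad(1\le j\le k).$$
By (2) and (3), we have $G_0\ge1$, $1\le F\le A^\ell$, $1\le\tau_j\le H$ and $\theta_j\le1/8$. Moreover,
$$\tau_{j+1}^2/\tau_j=D^{1-(k-j)}/\Lambda_k.\tag{4}$$

**States.** There are layers $0,1,\dots,k+1$.

- Layer $0$ has $\ell$ groups of $G_0$ absorbing states with reward $0$. We regard each of these states as a tree with one node.
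- Layer $j\in\{1,\dots,k\}$ has $\ell$ groups of $G_j$ rooted trees. Each tree has $F$ leaves, all at depth $\ell$, and each node has at most $A$ children.
- Layer $k+1$ is a single state $x_{\rm top}$, which we regard as a leaf.

A tree has at most $2\ell F$ nodes, and $S\ge B\ge32$. The number of states used is therefore at most $4+2\ell^2F\,2^{k+1}G_0\le4+S/4\le S$.

**Actions.** An internal node has one action for each child, which moves to that child. The first of these actions pays $0$ and the others pay $-\Delta$.

A leaf of layer $j\in\{1,\dots,k+1\}$ has one action for each $g\in\{1,\dots,G_{j-1}\}^\ell$. The index $g$ selects one tree in every group of layer $j-1$. The action is a lottery with holding time $\tau_j$ and bias $0$, whose target is uniform on the $\ell$ selected roots. There are at most $G_k^\ell\le A$ such actions.

**Marks.** For $0\le j\le k$, let $X_j$ be a choice of one *marked* leaf in each group of layer $j$. Let $g(X_j)$ list the trees that contain these leaves. Given $X=(X_0,\dots,X_k)$, the MDP $\mathcal M_X$ is obtained by two changes.

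- The marked states of layer $0$ pay $1/4$.
- For $1\le j\le k$, the action $g(X_{j-1})$ at each marked leaf of layer $j$ has bias $\theta_j$.

The groups and the trees serve only to accommodate $A\gg S$ and $S\gg A$. On a first reading, one may picture a single group per layer, with each tree replaced by a single state.

**Lemma 3.** *For every $X$, we have $\mathcal M_X\in\mathfrak M(\Delta)$. For $1\le j\le k+1$, the optimal action at every leaf of layer $j$ is $g(X_{j-1})$.*

### 3.3. Lower Bound Analysis

The marks of one layer determine which action matters at every leaf of the next. An algorithm that does not yet know $X_{j-1}$ must spread its samples in layer $j$ over all actions. We make this precise with an auxiliary experiment in which the biases of layer $j$ are switched on only after stage $j$.

Draw $X$ uniformly at random, and fix a $k$-stage algorithm with budget $T$. Its *transcript* consists of its internal randomness and all its samples. Let $\mathbb P$ be the joint law of $X$ and the transcript when all samples come from $\mathcal M_X$. Let $\mathbb Q$ be their joint law when the samples of stage $t$ come from $\mathcal M_X$ with the biases of layers $t,\dots,k$ set to zero. Below, $C_\ell$ denotes a constant that depends only on $\ell$ and may change between statements.

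**Lemma 4.** *Under (2) and (3),*
$$\mathbb Q(\hat\pi_T\ne\pi^*_{\mathcal M_X})\ge\frac12,\qquad \mathrm{KL}(\mathbb Q\|\mathbb P)\le \frac{C_\ell\,T\Delta^2}{SAH^2\Lambda_k}.$$

**Theorem 1.** *Assume (2). For every $k\ge1$ there is a finite family $\mathfrak F\subset\mathfrak M(\Delta)$ such that, for every budget $T$, every $k$-stage algorithm satisfies*
$$\max_{\mathcal M\in\mathfrak F}\mathbb P_{\mathcal M}(\hat\pi_T\ne\pi^*_{\mathcal M})\ge\frac14\exp\Big(-\frac{C_\ell\,T}{\Gamma_k}\Big).$$

The layers grow geometrically, and the powers of $D$ in the holding times compensate for the small size of the early ones. This is why the constant does not depend on $k$.

## 4. An Algorithm with Optimal Staged Data Acquisition

### 4.1. The Staged Covering Algorithm

The algorithm samples uniformly once. Each later stage adds samples on a small set of pairs, chosen so that near-optimal policies spend little time outside it. Put
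$$\lambda=\max\{2,\Lambda_k\},\qquad h_j=\lambda^{2^{k+1-j}-1}\quad(1\le j\le k+1).$$
Then $h_1\ge H$, $h_{j+1}=\sqrt{h_j/\lambda}$ and $h_{k+1}=1$. The sample sizes are
$$n=n_1=\Big\lfloor\frac{T}{S(A+4H/\lambda)}\Big\rfloor,\qquad n_j=n+\Big\lfloor\frac{nH}{\lambda h_{j+1}}\Big\rfloor\quad(2\le j\le k).$$

The pairs are chosen by the following procedure. Its inputs are an MDP $\widehat{\mathcal M}$ with optimal value $\hat V$, a tolerance $h$ and a trial gap $b$.

**Procedure** $\mathrm{Select}(\widehat{\mathcal M},h,b)$. Start with $U=\mathcal Z$ and weights $y_z=0$ for all $z$. Repeat these steps.

1. Raise the reward of every pair in $U$ by $b/4$. Compute the optimal value $W$ and an optimal policy $\pi$ of this modified copy of $\widehat{\mathcal M}$.
2. If $W\le\hat V+bh$ at every state, return $\mathcal Z\setminus U$.
3. Otherwise choose $s$ with $W(s)>\hat V(s)+bh$. Let $\hat\mu$ be the occupancy measure of $\pi$ from $s$ in $\widehat{\mathcal M}$.
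4. Increase the weights $(y_z)_{z\in U}$ in proportion to $\hat\mu$ until one of them reaches $1$. Remove from $U$ every pair with weight $1$.
5. If $|\mathcal Z\setminus U|>2S$, report failure and stop.

In step 3, $W(s)>\hat V(s)$ implies $\hat\mu(U)>0$. Step 4 therefore removes at least one pair, and there are at most $2S+1$ iterations.

**Algorithm 1 (Staged Covering).**

1. In stage $1$, draw $n$ samples at every pair. Let $\widehat{\mathcal M}_1$ be the empirical MDP, and put $K_1=\emptyset$.
2. For $j=2,\dots,k$:
   - Run $\mathrm{Select}(\widehat{\mathcal M}_{j-1},h_j,b)$ for $b=1,\frac12,\frac14,\dots$, as long as $b\ge1/T$. Let $K_j$ be the first set returned, or $\emptyset$ if all runs fail.
   - In stage $j$, bring the number of samples at each pair of $K_j$ up to $n_j$.
   - Build $\widehat{\mathcal M}_j$ from the first $n_j$ samples at pairs in $K_j$ and the first $n$ samples at all other pairs.
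3. Output an optimal policy of $\widehat{\mathcal M}_k$.

Since $\sum_{j=2}^k1/h_{j+1}\le2$, the algorithm draws at most $SAn+4SnH/\lambda\le T$ samples. It solves $O(kS\log T)$ planning problems, and $\Delta$ is not one of its inputs.

### 4.2. Optimality Analysis

Fix $\mathcal M\in\mathfrak M(\Delta)$ and put
$$\iota=\frac{n\Delta^2}{132^2\,\lambda H^2}.$$
In Lemmas 5–7 we assume that $\Delta$ is a power of two and that $\iota\ge1$. These assumptions are removed in the proof of Theorem 2.

Think of the samples at each pair as drawn in advance. Let $\hat r_z^N$ and $\hat P_z^N$ be the estimates from the first $N$ samples at $z$, and put
$$\xi_z^N=\hat r_z^N+\gamma\hat P_z^NV^*-Q^*(z).$$
Let $\sigma_z^2$ be the variance of $R+\gamma V^*(s')$ for one sample $(R,s')$ at $z$. Let $\mathcal E$ be the event that, for all $z$ and all $N\in\{n_1,\dots,n_k\}$,
$$|\xi_z^N|\le\sigma_z\sqrt{\frac{2\iota}N}+\frac{2H\iota}{3N},\qquad \|\hat P_z^N-P_z\|_1\le\frac1{2H}.\tag{5}$$
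When a stage $j$ is fixed, we drop the superscript and use the value of $N$ on which $\widehat{\mathcal M}_j$ is built.

Call stage $j$ *covered* if
$$\mu_s^\pi(\mathcal Z\setminus K_j)\le9\big(h_j+L_s^\pi/\Delta\big)\qquad\text{for all }\pi\text{ and }s.$$
Stage $1$ is covered because $h_1\ge H$. The first lemma shows that coverage at scale $h_j$ gives accuracy at the smaller scale $h_{j+1}$.

**Lemma 5.** *On $\mathcal E$, if stage $j$ is covered, then for all $\pi$ and $s$,*
$$\sum_z\mu_s^\pi(z)|\xi_z|\le\frac18\big(\Delta h_{j+1}+L_s^\pi\big).$$

The second lemma moves between the empirical and the true dynamics. For $\beta\in\mathbb R^{\mathcal Z}$, let $\hat V_\beta$ be the optimal value of $\widehat{\mathcal M}_j$ with its rewards raised by $\beta$. Put
$$\Phi_\beta(s)=\max_\pi\sum_z\mu_s^\pi(z)(\xi_z+\beta_z-\Delta_z),$$
and let $\mathcal B$ be the set of suboptimal pairs of $\mathcal M$.

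**Lemma 6.** *On $\mathcal E$, the following statements hold.*

(a) *For every $\beta$, $\ \frac23\|\Phi_\beta\|_\infty\le\|\hat V_\beta-V^*\|_\infty\le2\|\Phi_\beta\|_\infty$.*

(b) *If stage $j$ is covered and $0\le\beta\le\frac\Delta2\mathbf 1_{\mathcal B}$, then $\|\hat V_\beta-V^*\|_\infty\le\Delta h_{j+1}/4$.*

By part (b), a small bonus on suboptimal pairs has little effect on the value. Hence, whenever the bonus in Select has a large effect, most of it is collected on optimal pairs. There are only $S$ of these, which bounds the size of the selected set.

**Lemma 7.** *On $\mathcal E$, if stage $j<k$ is covered, then stage $j+1$ is covered. If stage $k$ is covered, then $\pi^*_{\mathcal M}$ is the only optimal policy of $\widehat{\mathcal M}_k$.*

**Theorem 2.** *Let $k\ge1$ and $T\ge64S^2H^2(H+A)$. For every $\Delta$ and every $\mathcal M\in\mathfrak M(\Delta)$, Algorithm 1 satisfies*
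$$\mathbb P_{\mathcal M}(\hat\pi_T\ne\pi^*_{\mathcal M})\le3kSA\,\exp\Big(-\frac{T}{10^6\,\Gamma_k}\Big).$$

Theorem 2 needs no relation between $S$ and $A$. Combining it with Theorem 1 gives the trade-off.

**Theorem 3.** *Under (2), for every $k\ge1$,*
$$\frac{10^{-6}\,\Delta^2}{SH^3+SAH^{2+1/(2^k-1)}}\ \le\ \mathcal R_k\ \le\ \frac{C_\ell\,\Delta^2}{SH^3+SAH^{2+1/(2^k-1)}}.$$

**Corollary 1.** *Assume (2) with $\ell$ fixed.*

(a) *Algorithm 1 with $k=\lceil\log_2(1+\log_2H)\rceil$ is robustly optimal.*

(b) *If $A\ge H$, then $\mathcal R_k=\Theta(H^{-1/(2^k-1)}\mathcal R^*)$. Every robustly optimal algorithm then needs at least $\log_2\log_2H-O(1)$ stages.*

(c) *If $A=\lceil H^\alpha\rceil$ with $0<\alpha<1$ fixed and $H\to\infty$, then a fixed number $k$ of stages allows robust optimality if and only if $2^k-1\ge1/(1-\alpha)$.*

**Remark 2.** The trade-off is also visible at finite budgets. Under (2), a worst-case PFS of $\delta<1/4$ with $k$ stages requires $T\ge C_\ell^{-1}\Gamma_k\log(1/(4\delta))$. It is achieved once $T\ge10^6\,\Gamma_k\log(3kSA/\delta)+64S^2H^2(H+A)$. The last term is $O(\Gamma_k)$ when $\Delta\le S^{-1/2}$.

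## 5. Conclusions

We have determined, up to constant factors, how the worst-case decay rate of the PFS depends on the number of stages in an experiment. When $A\ge H$, an algorithm with $k$ stages must give up a factor of order $H^{1/(2^k-1)}$ against the robust benchmark, and it need not give up more. Lazy updating can therefore be pushed from $\sqrt T$ updates to about $\log_2\log_2H$, and no further.

Two questions remain. Our lower bound requires $S$ and $A$ to be polynomially related, and fewer stages may suffice outside that range. The corresponding trade-off along a single trajectory, where updates must also steer the process toward rarely visited states, is open.

---

# Electronic Companion: Proofs

## EC.1. Proof of Lemma 1

Part (a) follows from the Bellman equation and $V^*(\oplus)=-V^*(\ominus)=H/4$.

For part (b), set the expression in (a) equal to $V^*(x)$ and solve. This gives
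$$\kappa=\frac{\gamma}{2\big(\tau(1-\gamma)+\gamma\big)}\ge\frac{\gamma}{2(1+\gamma)}\ge\frac16,$$
because $\tau\le H$ and $\gamma\ge1/2$.

For part (c), the two laws differ only at $\oplus$ and $\ominus$, by $\theta/\tau$ at each. Both laws give each of these states probability at least $1/(8\tau)$. The Kullback–Leibler divergence is at most the chi-square divergence, which is at most $2\cdot8\tau(\theta/\tau)^2$. ∎

## EC.2. Proof of Lemma 2

We give two families. Each consists of a base model $\mathcal M_0$ and $m$ alternatives, and each alternative adds a bias at a different pair.

*First family.* Take $m=\lfloor(S-3)/2\rfloor\ge S/8$ and states $u_i,x_i$ for $1\le i\le m$. The state $x_i$ has one lottery, with holding time $\tau=H$ and target $\delta_\odot$. At $u_i$, action 1 pays $0$ and moves to $\odot$, while action 2 pays $-\Delta$ and moves to $x_i$.

In $\mathcal M_0$ all biases are zero, so action 1 is better by $\Delta$ at every $u_i$. Alternative $i$ gives the lottery at $x_i$ the bias $\theta=24\Delta/H$. By Lemma 1(b), $V^*(x_i)\ge4\Delta$ in that model. Action 2 is then better at $u_i$ by at least $4\gamma\Delta-\Delta\ge\Delta$.

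*Second family.* Take $S-3$ states at which every action is a lottery with holding time $\tau=1$ and target $\delta_\odot$. Action 1 pays $0$ and the others pay $-\Delta$. In $\mathcal M_0$ all biases are zero.

An alternative gives the bias $\theta=8\Delta/H$ to one of the $m=(S-3)(A-1)\ge SA/5$ pairs with $a\ne1$. This pair then has $Q^*$-value $-\Delta+4\gamma\Delta\ge\Delta$, while the other actions at its state have $Q^*$-value at most $0$.

*The bound.* In both families every model lies in $\mathfrak M(\Delta)$, and no alternative shares the optimal policy of $\mathcal M_0$. Under $\mathcal M_0$, one of the $m$ pairs receives at most $T/m$ samples in expectation. By the chain rule and Lemma 1(c), the divergence between the transcripts under $\mathcal M_0$ and under the corresponding alternative is at most $16T\theta^2/(m\tau)$. The Bretagnolle–Huber inequality shows that one of these two models has PFS at least $\frac14\exp(-16T\theta^2/(m\tau))$.

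Finally, $\theta^2/(m\tau)$ is $O(\Delta^2/(SH^3))$ in the first family and $O(\Delta^2/(SAH^2))$ in the second. The smaller of these is $O(1/\Gamma_\infty)$. ∎

## EC.3. Proof of Lemma 3

Call a node *marked* if it is a marked leaf or an ancestor of one. We prove the following claim by induction on $j=0,\dots,k$, and verify the gaps along the way.

*Claim.* The unmarked roots of layer $j$ have a common optimal value. Every marked root of layer $j$ exceeds this value by at least $4\ell\tau_{j+1}\Delta$.

For $j=0$, the excess is $H/4$. This is at least $4\ell\tau_1\Delta$ by (2) and $\tau_1\le H$.

*Leaves.* Let $1\le j\le k+1$, and suppose that the claim holds for $j-1$. Consider a leaf of layer $j$. The target of action $g(X_{j-1})$ is uniform on the $\ell$ marked roots of layer $j-1$. Every other action replaces at least one of these roots by an unmarked one, and has no bias. By Lemma 1(a), action $g(X_{j-1})$ is better than every other action by at least
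$$\frac{\gamma}{2\tau_j}\cdot\frac1\ell\cdot4\ell\tau_j\Delta=2\gamma\Delta\ge\Delta.$$

Now let $j\le k$. By Lemma 1(b), all unmarked leaves of layer $j$ have a common value $v$. The marked leaves have value $v+w$, where
$$w\ge\theta_jH/6=5\ell2^\ell\tau_{j+1}\Delta.$$

*Internal nodes.* We argue by induction on the height $t\in\{1,\dots,\ell\}$ above the leaves. An unmarked node at height $t$ has value $\gamma^tv$, and its first action is better than the others by $\Delta$.

A marked node at height $t$ has exactly one marked child. The action leading to that child has $Q^*$-value at least $\gamma^t(v+w)-t\Delta$. Its other actions have $Q^*$-value at most $\gamma^tv$. The difference between these bounds is
$$\gamma^tw-t\Delta\ge2^{-\ell}w-\ell\Delta\ge4\ell\tau_{j+1}\Delta\ge\Delta.$$
This verifies the gaps at internal nodes. At $t=\ell$ it also proves the claim for $j$. ∎

## EC.4. Proof of Lemma 4

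Under $\mathbb Q$, the model that generates stage $t$ depends on $X$ only through $X_0,\dots,X_{t-1}$. The variables $X_0,\dots,X_k$ are independent. Therefore, for $0\le t\le k$,
$$\text{under }\mathbb Q,\text{ the transcript of the first }t\text{ stages is independent of }(X_t,\dots,X_k).\tag{EC.1}$$
For $t=0$, the transcript is just the internal randomness.

*Error under $\mathbb Q$.* By (EC.1) with $t=k$, the output is independent of $X_k$. By Lemma 3, the optimal action at $x_{\rm top}$ is $g(X_k)$, which is uniform on $G_k^\ell\ge2$ values. The output is thus wrong with probability at least $1/2$.

*Divergence.* For $1\le j\le k$, let $\mathcal Z_j$ be the set of specified pairs at the leaves of layer $j$. Let $d_j$ be the divergence of an unbiased lottery of layer $j$ from its biased version. Given $X$, a sample has different laws under $\mathbb Q$ and $\mathbb P$ only if it is drawn at a biased pair of some layer $j$ in a stage $t\le j$. The chain rule gives
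$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{j=1}^kd_j\sum_{z\in\mathcal Z_j}\mathbb E_{\mathbb Q}\Big[\mathbf 1\{z\text{ is biased in }\mathcal M_X\}\sum_{t\le j}N_t(z)\Big].$$

The indicator is a function of $(X_{j-1},X_j)$. Its mean is $1/Z_j$, where $Z_j=FG_jG_{j-1}^\ell$. The counts $N_1,\dots,N_j$ are functions of the transcript of the first $j-1$ stages. By (EC.1), they are independent of the indicator. Since the sets $\mathcal Z_j$ are disjoint,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)=\sum_{j=1}^k\frac{d_j}{Z_j}\,\mathbb E_{\mathbb Q}\sum_{z\in\mathcal Z_j}\sum_{t\le j}N_t(z)\le T\max_j\frac{d_j}{Z_j}.$$

By Lemma 1(c) and (4),
$$d_j\le\frac{16\theta_j^2}{\tau_j}=16(30\ell2^\ell)^2D\cdot\frac{\Delta^2}{H^2\Lambda_k}\,D^{-(k-j)}.$$
Also, $F\ge S/(2B)$ and $G_k\ge B/(32\ell^2)$. Since $B^\ell=A$,
$$Z_j=2^{-\ell}FG_k^{\ell+1}D^{-(k-j)}\ge(64\ell^2)^{-(\ell+1)}\,SA\,D^{-(k-j)}.$$
The factors $D^{-(k-j)}$ cancel in the ratio $d_j/Z_j$, which proves the bound. ∎

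## EC.5. Proof of Theorem 1

Suppose first that (3) fails. If $\Lambda_k<D$, then $\Gamma_k\le D\,\Gamma_\infty$. If $\Lambda_k\ge D$ and $B<2^{k+4}\ell^2$, then
$$A<(32\ell^2)^\ell\,2^{\ell(k-1)}\le(32\ell^2)^\ell\Lambda_k^{2^k-2}=(32\ell^2)^\ell H/\Lambda_k,$$
where we used $2^k-2\ge k-1$. In either case $\Gamma_k\le C_\ell\Gamma_\infty$, and Lemma 2 proves the theorem.

Now suppose that (3) holds. Let $\mathfrak F$ consist of the models $\mathcal M_X$, which lie in $\mathfrak M(\Delta)$ by Lemma 3. Let $p$ and $q$ be the probabilities of $\{\hat\pi_T\ne\pi^*_{\mathcal M_X}\}$ under $\mathbb P$ and $\mathbb Q$. The data processing inequality gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge q\log(1/p)-\log2.$$
By Lemma 4, $q\ge1/2$, so
$$p\ge\frac14\exp\Big(-\frac{2C_\ell T\Delta^2}{SAH^2\Lambda_k}\Big).$$
The number $p$ is the average PFS over $\mathfrak F$, so some member has at least this PFS.

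This proves the theorem when $A\Lambda_k\ge H$, because then $\Gamma_k\le2SAH^2\Lambda_k/\Delta^2$. When $A\Lambda_k<H$, we have $\Gamma_k\le2\Gamma_\infty$ and use the family of Lemma 2 instead. ∎

## EC.6. Proof of Lemma 5

Write $\mu=\mu_s^\pi$, $L=L_s^\pi$ and $h=h_{j+1}$.

*Total variance.* Every function $f$ on states satisfies
$$\sum_{z=(u,a)}\mu(z)\big(\gamma P_zf-f(u)\big)=-f(s).\tag{EC.2}$$
For $z=(u,a)$, we have $\gamma P_zV^*=V^*(u)-(r_z+\Delta_z)$. So (EC.2) with $f=V^*$ gives $\sum_z\mu(z)(r_z+\Delta_z)=V^*(s)$. Squaring the same equation and using $0\le V^*\le H$ gives
$$\gamma^2\operatorname{Var}_{P_z}(V^*)\le\gamma P_z(V^*)^2-V^*(u)^2+2H(r_z+\Delta_z).$$
Sum this against $\mu$ and apply (EC.2) with $f=(V^*)^2$:
$$\sum_z\mu(z)\gamma^2\operatorname{Var}_{P_z}(V^*)\le2HV^*(s)-V^*(s)^2\le H^2.$$
A reward has variance at most $1/4$. Hence $\sum_z\mu(z)\sigma_z^2\le H^2+H/4\le\frac94H^2$.

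*Error on a set of pairs.* Let $E\subset\mathcal Z$ and $N\in\{n_1,\dots,n_k\}$. Note that $\iota\mu(E)/N\le\iota H/n\le1$. By (5) and the Cauchy–Schwarz inequality,
$$\sum_{z\in E}\mu(z)|\xi_z^N|\le\frac32H\sqrt{\frac{2\iota\mu(E)}N}+\frac{2H\iota\mu(E)}{3N}\le3H\sqrt{\frac{\iota\mu(E)}N}=\frac\Delta{44}\sqrt{\frac{n\,\mu(E)}{\lambda N}}.$$

For $E=\mathcal Z\setminus K_j$ and $N=n$, coverage and $h_j/\lambda=h^2$ bound the last square root by $3h+3\sqrt{L/\Delta}$. For $E=K_j$ and $j\ge2$, we have $N=n_j\ge nH/(\lambda h)$ and $\mu(E)\le H$, so it is at most $\sqrt h$. The set $K_1$ is empty.

Using $h\ge1$ and $\sqrt{L/\Delta}\le(1+L/\Delta)/2$, we obtain
$$\sum_z\mu(z)|\xi_z|\le\frac\Delta{44}\Big(\frac{11}2h+\frac{3L}{2\Delta}\Big)\le\frac18(\Delta h+L).\qquad∎$$

## EC.7. Proof of Lemma 6

(a) Put $f=\hat V_\beta-V^*$. Subtracting $V^*(s)$ from the Bellman equation for $\hat V_\beta$ gives
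$$f(s)=\max_{z=(s,a)}\big\{\xi_z+\beta_z-\Delta_z+e_z+\gamma P_zf\big\},\qquad e_z=\gamma(\hat P_z-P_z)f.$$
So $f$ is the optimal value, under the true dynamics, for the rewards $\xi_z+\beta_z-\Delta_z+e_z$. The function $\Phi_\beta$ is the optimal value for the same rewards without $e_z$. By (5), $|e_z|\le\|f\|_\infty/(2H)$. Hence $\|f-\Phi_\beta\|_\infty\le\|f\|_\infty/2$, which gives both inequalities.

(b) Write $h=h_{j+1}$. The assumption on $\beta$ implies $\beta_z\le\Delta_z/2$ for all $z$. By Lemma 5, every policy $\pi$ satisfies
$$\sum_z\mu_s^\pi(z)(\xi_z+\beta_z-\Delta_z)\le\frac18(\Delta h+L_s^\pi)-\frac12L_s^\pi\le\frac{\Delta h}8.$$
For $\pi=\pi^*_{\mathcal M}$ the loss is zero, and Lemma 5 shows that the sum is at least $-\Delta h/8$. Thus $\|\Phi_\beta\|_\infty\le\Delta h/8$, and part (a) completes the proof. ∎

## EC.8. Proof of Lemma 7

Suppose that stage $j<k$ is covered. Write $h=h_{j+1}$, and let $\hat V=\hat V_0$ be the optimal value of $\widehat{\mathcal M}_j$.

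*Step 1: Select does not fail at $b=\Delta$.* Consider an iteration that reaches step 3, and suppose that $\hat\mu(U\cap\mathcal B)\ge\hat\mu(U)/2$. Let $\hat V^\pi$ be the value of $\pi$ in $\widehat{\mathcal M}_j$, and put $\beta=\frac\Delta2\mathbf 1_{\mathcal B}$. Then
$$W(s)=\hat V^\pi(s)+\frac\Delta4\hat\mu(U)\le\hat V^\pi(s)+\frac\Delta2\hat\mu(\mathcal B)\le\hat V_\beta(s)\le\hat V(s)+\frac{\Delta h}2.$$
The last inequality applies Lemma 6(b) to both $\beta$ and $0$. This contradicts the choice of $s$.

Every iteration therefore adds at least as much weight to optimal pairs as to suboptimal ones. The $S$ optimal pairs carry total weight at most $S$, so $\sum_zy_z\le2S$ throughout. Each removed pair has weight $1$, so at most $2S$ pairs are removed and the procedure does not fail.

*Step 2: the returned set gives coverage.* The assumption $\iota\ge1$ implies $\Delta\ge1/T$, so $\Delta$ is one of the trial gaps. By Step 1, the set $K_{j+1}$ is returned at some $b\ge\Delta$.

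Put $U=\mathcal Z\setminus K_{j+1}$ and $\beta=\frac b4\mathbf 1_U$. The stopping rule gives $\hat V\le\hat V_\beta\le\hat V+bh$. Lemma 6(b) gives $\|\hat V-V^*\|_\infty\le bh/4$. Hence $\|\hat V_\beta-V^*\|_\infty\le\frac54bh$, and Lemma 6(a) gives $\|\Phi_\beta\|_\infty\le\frac{15}8bh$.

By the definition of $\Phi_\beta$ and Lemma 5, for all $\pi$ and $s$,
$$\frac b4\mu_s^\pi(U)\le\frac{15}8bh+L_s^\pi+\frac18(\Delta h+L_s^\pi)\le2bh+\frac98L_s^\pi.$$
Since $b\ge\Delta$, it follows that $\mu_s^\pi(U)\le8h+\frac92L_s^\pi/\Delta$. So stage $j+1$ is covered.

*Step 3: the last stage.* Suppose that stage $k$ is covered. Let $\hat V$ and $\hat Q$ now be the optimal value functions of $\widehat{\mathcal M}_k$, and put $f=\hat V-V^*$. Since $h_{k+1}=1$, Lemma 6(b) gives $\|f\|_\infty\le\Delta/4$. By (5) and $\sigma_z\le H/2$, we have $|\xi_z|\le3H\sqrt{\iota/n}\le\Delta/44$. For every $z=(s,a)\in\mathcal B$,
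$$\hat Q(z)-\hat V(s)=\xi_z-\Delta_z+\gamma\hat P_zf-f(s)\le\frac\Delta{44}-\Delta+\frac\Delta2<0.$$
No suboptimal action of $\mathcal M$ is optimal in $\widehat{\mathcal M}_k$. ∎

## EC.9. Proof of Theorem 2

Let $\Delta'\in(\Delta/2,\Delta]$ be a power of two. Then $\mathcal M\in\mathfrak M(\Delta')$, and we apply the analysis of Section 4.2 with $\Delta'$ in place of $\Delta$. The assumption on $T$ gives
$$n\ge\frac{T}{2S(A+4H/\lambda)}\ge16SH^2.$$
Since $\lambda\le2\Lambda_k$,
$$\iota\ge\frac{T\Delta^2}{8\cdot132^2\,SH^2(A\lambda+4H)}\ge\frac{T}{32\cdot132^2\,\Gamma_k}\ge\frac{T}{10^6\,\Gamma_k}.$$

It suffices to bound the PFS by $3kSAe^{-\iota}$. This is trivial if $\iota<1$, so assume $\iota\ge1$. By Lemma 7 and induction on the stages, the output is correct on $\mathcal E$.

The event $\mathcal E$ concerns at most $kSA$ sample prefixes, all of deterministic length. The variable $R+\gamma V^*(s')$ lies in $[0,H]$. By Bernstein's inequality, the first condition in (5) fails with probability at most $2e^{-\iota}$ for each prefix. By Hoeffding's inequality and a union bound over subsets of states, the second fails with probability at most
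$$2^Se^{-N/(8H^2)}\le e^{-n/(16H^2)}\le e^{-\iota}.$$
A union bound over the prefixes completes the proof. ∎

## EC.10. Proof of Proposition 1

For the upper bound, take the base model $\mathcal M_0$ of either family in Section EC.2. Any ratio $\omega$ gives weight at most $1/m$ to one of the $m$ pairs that can be biased. Insert the corresponding alternative into (1). Lemma 1(c) gives $\mathcal R(\mathcal M_0,\omega)\le16\theta^2/(m\tau)$. The better of the two families yields $\mathcal R^*=O(1/\Gamma_\infty)$.

For the lower bound, fix $\mathcal M\in\mathfrak M(\Delta)$ and take $k$ so large that $\Lambda_k\le2$. Draw $n_k$ samples at each optimal pair and $n$ samples at each other pair. This uses at most $T$ samples, in proportions that converge to a fixed ratio $\omega$.

The resulting empirical MDP is $\widehat{\mathcal M}_k$ with $K_k=\mathcal Z\setminus\mathcal B$. This stage is covered, because $\mu_s^\pi(\mathcal B)\le L_s^\pi/\Delta$. Step 3 of Section EC.8 and the estimates of Section EC.9 bound the PFS by $3kSA\exp(-T/(10^6\Gamma_k))$. Since $\Gamma_k\le2\Gamma_\infty$, we obtain $\mathcal R(\mathcal M,\omega)=\Omega(1/\Gamma_\infty)$. ∎

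## EC.11. Proofs of Theorem 3 and Corollary 1

The lower bound on $\mathcal R_k$ follows from Theorem 2. For the upper bound, fix a sequence of $k$-stage algorithms. The family in Theorem 1 is finite and does not depend on $T$. One of its members therefore has PFS at least $\frac14\exp(-C_\ell T/\Gamma_k)$ for infinitely many $T$. This proves Theorem 3.

Theorem 3 and Proposition 1 give
$$\frac{\mathcal R_k}{\mathcal R^*}=\Theta\Big(\frac{H+A}{H+A\Lambda_k}\Big).$$

For part (a) of the corollary, the stated $k$ gives $\Lambda_k\le2$, and Theorem 2 applies.

For part (b), the ratio is $\Theta(1/\Lambda_k)$ when $A\ge H$. For a constant $K>1$, the inequality $\Lambda_k\le K$ is equivalent to $2^k-1\ge\log_2H/\log_2K$.

For part (c), the ratio stays bounded away from zero exactly when $A\Lambda_k=O(H)$. This holds if and only if $\alpha+1/(2^k-1)\le1$. ∎
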